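# The optimal rate of restarted gradient methods with predetermined nonnegative coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a conjugate gradient method with nonnegative parameters and periodic restarts along $-g_k-\theta_kg_{k-1}$, $\theta_k\ge0$. Each of its steps is a nonnegative combination of the last few negative gradients. We determine how fast methods of this form can be when their coefficients are fixed in advance. For convex functions with $L$-Lipschitz gradient in unrestricted dimension, the best worst-case error after $N$ steps, each using the last $m$ gradients, is
$$L\|x_0-x^*\|^2\,m^{p-2}N^{-p+o(1)},\qquad p=\log_2(1+\sqrt2),$$
uniformly in $1\le m\le N$. This connects the silver step-size rate at $m=1$ with Nesterov's rate at $m=N$. The rate is attained by a method that restarts along the negative gradient with suitable long steps. Within this class, no other restart direction improves the exponent.

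**Keywords:** unconstrained optimization; restart direction; limited memory; silver step sizes; worst-case complexity

**Mathematics Subject Classification:** 65K10, 90C25, 90C60

## 1. Introduction

Consider the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
and write $g=\nabla f$ and $g_k=g(x_k)$. Conjugate gradient methods [1, 2] take the steps
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$
In practice they are restarted, and the choice of the restart direction is an old question [3]. In 2023, Li, Li, Yang and Zhang [4] combined a parameter $\beta_k\ge0$ with the restart direction
$$d_k=-g_k+\xi\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}g_{k-1}\quad\text{if }g_k^Tg_{k-1}<0,\qquad 0<\xi<1.\tag{1.3}$$
They proposed to look for restart directions that give faster methods. We study how much such a direction can gain.

The direction (1.3) is a nonnegative combination of $-g_k$ and $-g_{k-1}$. So if a restart occurs at least once in every $m-1$ iterations, all steps have the form
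$$x_{k+1}=x_k-\sum_{j=\max\{0,k-m+1\}}^{k}a_{kj}g_j,\qquad a_{kj}\ge0.\tag{1.4}$$
We call $m$ the memory. The form (1.4) allows any nonnegative restart direction built from the last $m$ gradients. It also allows sliding windows that never restart. We treat *predetermined* coefficients. These may depend on $N$, $m$ and the Lipschitz constant, and may be arbitrarily large, but they do not depend on the observed gradients or function values.

For smooth convex functions, the two extreme cases are understood. With unlimited memory the optimal error has order $N^{-2}$ [5, 6]. For $m=1$, Altschuler and Parrilo [7] obtained $O(N^{-p})$ with the silver step sizes, where
$$\rho=1+\sqrt2,\qquad p=\log_2\rho=1.2715\ldots.$$
Composition rules for such schedules were developed in [8, 9], and a proximal point version in [10]. In 2026, Ma and Chen [11] and Jung, Cho and Yun [12] gave lower bounds for $m=1$. Ye and Liu [13] then showed that the exponent $p$ is optimal for predetermined nonnegative step sizes.

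Ma and Zhang [14] proved a lower bound for predetermined heavy-ball schedules. The closest work on intermediate memory is by Kuruzov, Dorofeev and Gasnikov [15]. They showed that exact minimization over the last $m$ gradients and steps can need $\Omega((\kappa/m)\log(1/\epsilon))$ iterations when the condition number $\kappa$ is at least a large multiple of $m^2$.

Normalize the Lipschitz constant to $1$. For a predetermined method (1.4), let
$$E=\sup\frac{f(x_N)-f(x^*)}{\|x_0-x^*\|^2}.$$
The supremum is over all dimensions, all convex $f$ with $1$-Lipschitz gradient and a minimizer $x^*$, and all $x_0\ne x^*$. Let $E^*(N,m)$ be the infimum of $E$ over these methods. Our main result, Theorems 2.1 and 3.1, is that
$$e^{-C(\log N)^{2/3}}\,m^{p-2}N^{-p}\ \le\ E^*(N,m)\ \le\ 10\,m^{p-2}N^{-p}\tag{1.5}$$
for all $N\ge2$ and $1\le m\le N$, with an absolute constant $C$.

Thus no fixed number of stored gradients improves the silver exponent in this class, and the rate $N^{-2+o(1)}$ requires memory $N^{1-o(1)}$. The lower bound does not cover negative coefficients or coefficients chosen from the data. In particular, it does not cover the line-search method of [4] itself.

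The lower bound is the main part of the work. From the case $m=1$ we borrow two ideas: passing selected long steps along a chain of convex terms [11, 12], and turning the gradient so that almost nothing is lost at each transfer [13]. With memory, a long step can be spread over many iterations and overlap other long steps. We handle this by a product inequality valid for every memory, which shows that such overlaps are rare, and by an induction over scales. None of [11–13] is used as a black box.

In section two, we present the algorithm and prove its rate. In section three, we prove the lower bound. Section four gives applications, and section five concludes.

## 2. SR algorithm and its convergence rate

**Assumption:**

(H1) The function $f$ is convex and has a minimizer $x^*$.

(H2) The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$.

Replacing $f$ by $f/L$, we take $L=1$. Put $\bar x=x-g(x)$ and $\bar f(x)=f(x)-\frac12\|g(x)\|^2$. The standard inequalities for smooth convex functions [6, Theorem 2.1.5] give $f(\bar x)\le\bar f(x)$ and
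$$Q(w,x):=\bar f(w)-\bar f(x)-g(x)^T(\bar w-\bar x)\ge0\qquad(w,x\in\mathbb R^n).\tag{2.1}$$

We first choose the parameters of one cycle.

**Lemma 2.1.** For each $m\ge1$ there are $\Theta\ge m^2/8$ and $0=A_0<\dots<A_{m-1}$ such that, with $R_k=(A_k^2+\Theta^2)^{1/2}$,
$$A_k-A_{k-1}=1+\frac{R_k}{\Theta}\sqrt{2A_{k-1}+1}\quad(1\le k<m),\qquad 2A_{m-1}+1=\Theta^2.\tag{2.2}$$

*Proof.* Given $\Theta\ge1$, put $t_{m-1}=\Theta$ and write $A_k=(t_k^2-1)/2$. Going backward, let $t_{k-1}\ge0$ solve
$$t_{k-1}^2+2t_{k-1}R_k/\Theta=\max\{t_k^2-2,0\}.$$
Then $t_0$ is continuous in $\Theta$, and $t_0\le1$ for $\Theta=1$. If $3\le t_k\le\Theta$, then $R_k/\Theta\le1+t_k/2$, so $t_{k-1}\ge t_k/3$. Hence $t_0>1$ for $\Theta=3^m$. Choose $\Theta$ with $t_0=1$. All the maxima are then positive, and (2.2) holds.

From $R_k\ge\Theta$ we get $t_k\ge t_{k-1}+1$. Next put $v_k=\Theta/t_k$. From $R_k\ge A_k+1\ge t_k^2/2$ we get $v_k^2\le v_{k-1}^2-v_{k-1}$, so $v_{k-1}\ge v_k+\frac12$. Thus $\Theta=t_kv_k\ge(k+1)(m+1-k)/2$. Take $k=\lfloor m/2\rfloor$. □

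Put $A_m=A_{m-1}+1$ and $r_k=A_k-A_{k-1}$. Put $s_k=A_k/R_k$ for $k<m$, and $s_m=1$. Let $\nu(i)$ be the exponent of $2$ in the integer $i$. The silver restart (SR) algorithm is as follows.

**Algorithm: SR**

**Step 0.** Given $x_0$ and integers $m\ge1$, $J\ge0$, set $x^1=x_0$ and $i=1$.

**Step 1.** (Cycle) Set $y_0=0$ and write $g^k=g(x^k)$. For $k=1,\dots,m-1$, compute
$$y_k=\frac{s_{k-1}}{s_k}y_{k-1}+(r_k-1)g^k,\qquad x^{k+1}=x^k-g^k-\Big(1-\frac{s_k}{s_{k+1}}\Big)y_k.$$

**Step 2.** If $i=2^J$, output $x^m-g^m$ and stop.

**Step 3.** (Restart) Set $x^1:=x^m-(1+\rho^{\nu(i)-1}\Theta)g^m$ and $i:=i+1$. Go to Step 1.

Since $r_k\ge1$ and $s_k$ increases, this is a method (1.4) with $2^Jm$ steps. The cycle is closely related to the lemniscate acceleration of Kim, Ryu and Das Gupta [16]. We prove the property that we need directly.

Consider a procedure that starts at $x$ and evaluates its last gradient at $x'$. We say that it has *strength* $\Sigma$ if, for all $f$, $x$ and $w$,
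$$\|\bar x'-\bar w\|^2+2\Sigma\big(\bar f(x')-\bar f(w)\big)+\Sigma^2\|g(x')\|^2\le\|x-\bar w\|^2.\tag{2.3}$$

**Lemma 2.2.** One cycle has strength $\Theta$.

*Proof.* Define $y_m$ by the formula of Step 1. Put $\lambda_k=s_{k-1}/s_k$, $\bar x^0=x^1$ and $z_k=\bar x^k-y_k$. Then
$$z_k=z_{k-1}-r_kg^k,\quad \bar x^{k-1}-\bar x^k=(1-\lambda_k)y_{k-1}+g^k,\quad \bar x^k-z_{k-1}=\lambda_ky_{k-1}-g^k.$$
For $k<m$, (2.2) gives $r_k^2-s_k^2(r_k-1)^2=2A_k$. By squaring, it follows that $R_k-s_k(r_k-1)=R_{k-1}$. Also $R_{m-1}=A_m$. Hence, for all $1\le k\le m$,
$$A_{k-1}=\lambda_k\big(A_k-s_k^2(r_k-1)\big).\tag{2.4}$$

Let
$$V_k=A_k\big(\bar f(x^k)-\bar f(x^m)\big)+\tfrac12\|z_k-\bar x^m\|^2-\tfrac12s_k^2\|y_k\|^2,$$
where terms multiplied by $A_0$ are omitted. In $V_k-V_{k-1}$, the terms in $\|y_{k-1}\|^2$ cancel, and so do those in $y_{k-1}^Tg^k$, by (2.4). What remains is
$$V_k-V_{k-1}=-A_{k-1}Q(x^{k-1},x^k)-r_kQ(x^m,x^k)+\tfrac12\big(r_k^2-s_k^2(r_k-1)^2-2A_k\big)\|g^k\|^2.$$
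The last bracket is $0$ for $k<m$ and $-\Theta^2$ for $k=m$. Since $V_m=0$, summation gives
$$\|x^1-\bar x^m\|^2\ge\Theta^2\|g^m\|^2+2\sum_kr_kQ(x^m,x^k),\tag{2.5}$$
with equality when $f$ is linear.

Now $x^1-\bar x^m=\sum r_kg^k-y_m=\sum c_kg^k$, with constants $1\le c_k\le r_k$. The linear case shows that $\sum c_k=\Theta$. By (2.1),
$$\bar f(x^m)-\bar f(w)\le Q(x^m,x^k)+(g^k)^T(\bar x^m-\bar w).$$
Multiply by $2c_k$, sum over $k$ and use (2.5). This gives (2.3). □

The next lemma adapts the composition rule of [7–10] to procedures of given strength.

**Lemma 2.3.** Let $t=\sqrt2-1$. Run a procedure of strength $\Sigma$ from $x$, with last point $x'$. Run it again from $y=\bar x'-t\Sigma g(x')$, with last point $x''$. The combined procedure has strength $\rho\Sigma$.

*Proof.* Put $G'=\Sigma g(x')$, $G''=\Sigma g(x'')$, $d=y-\bar x''$ and $F=\Sigma(\bar f(x')-\bar f(x''))$. For the second run, (2.3) with $w=x''$ gives $\|G''\|\le\|d\|$. With $w=x'$ it then gives $F\ge t\,d^TG'+\|G''\|^2$. By (2.1), $F\le t\|G'\|^2+d^TG'$. Eliminating $d^TG'$ yields
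$$(1-t)F+t^2\|G'\|^2\ge\|G''\|^2.\tag{2.6}$$

For any $w$, (2.1) gives
$$\|y-\bar w\|^2\le\|\bar x'-\bar w\|^2-2t\Sigma\big(\bar f(x')-\bar f(w)\big)+t^2\|G'\|^2.$$
Adding (2.3) for both runs, we obtain
$$\|\bar x''-\bar w\|^2+2\rho\Sigma\big(\bar f(x'')-\bar f(w)\big)+\|G''\|^2+2\sqrt2F+2t\|G'\|^2\le\|x-\bar w\|^2.$$
The last two terms on the left equal $2\rho$ times the left side of (2.6). Since $1+2\rho=\rho^2$, the claim follows. □

**Theorem 2.1.** Let (H1) and (H2) hold, and let $2^Jm\le N<2^{J+1}m$. The output $x_N$ of the SR algorithm, padded with zero steps, satisfies
$$f(x_N)-f(x^*)\le10\,L\|x_0-x^*\|^2\,m^{p-2}N^{-p}.$$

*Proof.* By Lemmas 2.1–2.3, the algorithm has strength $\rho^J\Theta\ge m^2(N/m)^p/(8\rho)$. Take $w=x^*$ in (2.3), and note that $4\rho<10$. □

## 3. Lower bound for predetermined nonnegative coefficients

Fix a predetermined method (1.4) with $N$ steps, and extend its coefficients by zero to all integer indices. Intervals of indices are sets of consecutive integers. Define
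$$S(i,k)=\sum_{i\le j\le l<k}a_{lj}.$$
This is the total coefficient of $-g_i,\dots,-g_{k-1}$ in $x_k$.

Call $[i,k]$ a *$\sigma$-block* if $S(i,k)\le\sigma$. Let $n_\sigma(I)$ be the least number of $\sigma$-blocks that partition the interval $I$, and put $n_\sigma=n_\sigma([0,N])$. Single points are blocks, so $n_\sigma(I)\le|I|$. We use two more facts.

- **(F1)** $I$ contains points $k_1<\dots<k_{n_\sigma(I)}$ with $S(k_i,k_{i+1})>\sigma$. These are the left ends in the greedy partition.
- **(F2)** If $I_1,\dots,I_r\subset[0,N]$ cover each point at most $d$ times, then $\sum n_\sigma(I_i)\le r+dn_\sigma$. This follows by restricting an optimal partition of $[0,N]$.

Our hard functions are sums of terms
$$\Psi_D(u)=\max_{v\in D}\big(v^Tu-\tfrac12\|v\|^2\big),$$
where $D$ is a compact convex set containing $0$. Such a term is convex and nonnegative. Its gradient is the projection of $u$ onto $D$, which is $1$-Lipschitz. A term is *idle* at time $k$ if its gradient at $x_k$ is zero.

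The first lemma holds for every memory. It chains copies of the classical maximum function [5].

**Lemma 3.1.** Let $\sigma\ge0$, $r\ge0$ and $0\le k_1^-<k_1^+\le k_2^-<\dots<k_r^+\le N$, with $b_i=S(k_i^-,k_i^+)>0$. Put $k_0^-=0$, $k_{r+1}^+=N$, and
$$\nu_i=n_\sigma([k_{i-1}^-,k_i^+]),\qquad\Lambda_i=16(\sigma+1)\nu_i^2\qquad(1\le i\le r+1).$$
Then
$$E\ge\frac1{4\Lambda_{r+1}}\prod_{i=1}^r\Big(\frac{b_i}{\Lambda_i}\Big)^2.\tag{3.1}$$

*Proof.* Put $\nu_0=\nu_{r+2}=1$. Let $x$ consist of $r+2$ matrices, the $i$-th of size $\nu_{i-1}\times\nu_i$. Let $\mathrm{col}_{ij}$ and $\mathrm{row}_{ij}$ be the normalized indicator vectors of column $j$ and row $j$ of the $i$-th matrix. For $i\le r+1$ and $j\le\nu_i$, set
$$w_{ij}=\tfrac12(\mathrm{col}_{ij}-\mathrm{row}_{i+1,j}).$$
The map $x\mapsto(w_{ij}^Tx)$ has norm at most $1$. The only nonzero inner products are $\|w_{ij}\|^2=\frac12$ and $w_{ij}^Tw_{i+1,l}=-1/(4\sqrt{\nu_i\nu_{i+1}})$.

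Put $G_1=1$, $G_{i+1}=G_ib_i/\Lambda_{i+1}$, $\delta_i=\sqrt{\nu_i}\,G_i$ and $\gamma_i=(\sigma+1)\delta_i$. Take $x_0=0$ and
$$f(x)=\sum_{i=1}^{r+1}\Psi_{D_i}(u_i),\qquad u_{ij}=w_{ij}^Tx+\ell_i-j\gamma_i,\qquad D_i=\Big\{v\in\mathbb R_+^{\nu_i}:\sum_jv_j\le\delta_i\Big\}.$$
Let $v_i(k)$ be the projection of $u_i$ at time $k$. It has the form $v_{ij}=(u_{ij}-\vartheta)_+$, where $\vartheta\ge0$ is as small as possible. We have
$$u_{ij}(k)=P_i(k)-j\gamma_i-\tfrac12\sum_{h\le l<k}a_{lh}v_{ij}(h).$$
Here $P_i(k)-\ell_i$ is the contribution of the terms $i\pm1$. It is independent of $j$ and nondecreasing in $k$.

Set $\ell_1=4\nu_1\gamma_1$. Add the other terms one at a time, choosing $\ell_{i+1}\le0$ so that $P_{i+1}(k_i^-)=0$. Term $i+1$ is then idle up to time $k_i^-$, so adding it does not disturb the earlier choices.

Partition $[k_{i-1}^-,k_i^+]$ into $\nu_i$ $\sigma$-blocks. We claim that $v_{ij}(k)=0$ for $j>t$ when $k$ lies in the $t$-th block. By induction on $k$,
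$$u_{it}(k)\ge P_i(k)-t\gamma_i-\tfrac12\sigma\delta_i\ge u_{ij}(k)+\delta_i\qquad(j>t).$$
Since $\vartheta\ge u_{it}-\delta_i$, the claim follows. If also $P_i(k)\ge4\nu_i\gamma_i$, then $u_{it}(k)\ge2\nu_i\gamma_i\ge\delta_i$, and hence $\sum_jv_{ij}(k)=\delta_i$.

It follows that $P_i(k_i^-)\ge4\nu_i\gamma_i$ implies
$$P_{i+1}(k_i^+)\ge\frac{\delta_ib_i}{4\sqrt{\nu_i\nu_{i+1}}}=4\nu_{i+1}\gamma_{i+1}.$$
By induction on $i$, some component of $u_{r+1}(N)$ is at least $2\nu_{r+1}\gamma_{r+1}$. Therefore
$$f(x_N)\ge\nu_{r+1}\gamma_{r+1}\delta_{r+1}=\Lambda_{r+1}G_{r+1}^2/16.$$
Let $x^*$ have all entries of its first matrix equal to $-2\ell_1$, and all other entries zero. Then $f(x^*)=0$ and $\|x^*\|=\Lambda_1/2$. This proves (3.1). □

The case $r=0$ reads
$$E\ge\frac1{64(\sigma+1)n_\sigma^2}.\tag{3.2}$$
So it suffices to show that $n_\sigma$ is small for $\sigma=m^2(N/m)^p$.

Until Theorem 3.1, assume that $E\le1$ and that $N$ exceeds a large absolute constant. The letter $C$ denotes absolute constants. Put
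$$\eta=(\log N)^{-1/3},\quad K=e^{1/\eta},\quad\theta=\frac1{2K^2},\quad\Gamma=\theta^{-10/\eta},$$
$$\omega=\frac1{1-3\eta},\qquad\frac1q=\log_2(1+\sqrt{1+\omega}).$$
Then $\log\Gamma=O((\log N)^{2/3})$ and $p\le1/q\le p+C\eta$. Fix $\sigma\in[\Gamma m^2,N^3]$, and put $\varepsilon=\sigma/\Gamma\ge1$.

Call an index $k$ *double* if $S(k-5m,k)>\varepsilon$ and $S(k,k+5m)>\varepsilon$. These are the places where long steps can overlap.

**Lemma 3.2.**

(a) $S(0,N)\le CN^3$.

(b) If $0\le\lambda\le N^3$ and $\lambda'\ge\lambda+1$, then $n_{\lambda'}\le Cn_\lambda\sqrt{(\lambda+1)/\lambda'}+C\log N$.

(c) The double indices can be covered by $M\le CmN/\varepsilon+C\log N$ intervals of at most $20m$ points each.

(d) If $I\subset[0,N]$ and $|I|\le20m$, then $n_\sigma(I)\le C\log N$.

*Proof.* Each part uses (3.1), in which $4\Lambda_{r+1}\le N^6$. The block parameter is $\lambda$ in (b) and $0$ in the other parts.

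For (a), take the single interval $[0,N]$.

For (b), take the $r=n_{\lambda'}-1$ intervals given by (F1), assuming $r\ge1$. By (F2), $\sum_{i\le r}\nu_i\le4n_\lambda$. The inequality of arithmetic and geometric means gives
$$\Big(\frac{\lambda'r^2}{256(\lambda+1)n_\lambda^2}\Big)^{2r}\le N^6.$$
Either the base is at most $2$, or $r\le3\log_2N$.

For (c), take a maximal family of $M$ double indices at mutual distances at least $10m$. Every double index is at distance less than $10m$ from a member. For each member $k$, use the two intervals $[k-5m,k]$ and $[k,k+5m]$, intersected with $[0,N]$. The $\nu_i$ with even $i$ are at most $11m$, and those with odd $i\le2M$ have sum at most $2N$. Thus $(\varepsilon M/(CmN))^{4M}\le N^6$, which gives the bound on $M$.

For (d), apply (F1) to $I$. The first ratio $b_i/\Lambda_i$ is at least $N^{-3}$, and all the others are at least $\Gamma/6400\ge2$. □

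For an index $\tau$, define
$$b(\tau)=\sum_{j\le\tau-1\le l}a_{lj}.$$
We say that the coefficients in this sum *belong to* $\tau$. The nonzero ones satisfy $j\ge\tau-m$ and $l\le\tau+m-2$. Call $\tau$ a *jump* if
$$b(\tau)>\sigma,\qquad S(\tau-3m,\tau-1)\le\varepsilon,\qquad S(\tau,\tau+3m)\le\varepsilon.\tag{3.3}$$
For jumps we need a product inequality that loses only the factor $\omega$ at each transfer. Its terms are built from the set
$$D=\{v\in\mathbb R^2:\ v_2\ge0,\ v_1\ge\theta v_2,\ v_1^2+(v_2+\eta)^2\le1\}.$$

**Lemma 3.3.** Let $\delta>0$, and let $v$ be the projection of $u/2$ onto $\delta D$.

(a) If $u_1\le0$ and $\theta u_1+u_2\le0$, then $v=0$.

(b) If $\theta u_1+u_2\ge6\delta$ and $v_2>0$, then $u_1(v_2+\eta\delta/2)\le u_2v_1$.

(c) If $\theta u_1+u_2\ge6\delta$ and $u_1\le\theta u_2$, then $v_1\le\theta\delta$ and $v_2\ge(1-2\eta)\delta$.

*Proof.* In (a), $u$ has nonpositive inner product with every point of $D$.

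For (b) and (c), the optimality conditions give
$$u/2=v+\lambda(v_1,v_2+\eta\delta)-\mu(0,1)+\mu'(-1,\theta).$$
The multipliers are nonnegative, and each vanishes unless its constraint is active. Hence $3\delta\le(1+\lambda)(1+\theta)\delta$. So $\lambda\ge1$, and $v$ lies on the circular arc.

If $v_2>0$, then $u_2/2\ge(1+\lambda)(v_2+\eta\delta/2)$ and $u_1/2\le(1+\lambda)v_1$. This gives (b).

In (c), either $v_1=\theta v_2$, or $\mu'=0$ and $(1+\lambda)v_1\le\theta u_2/2\le\theta(1+\lambda)\delta$. In both cases $v_1\le\theta\delta$. The equation of the arc then gives the bound on $v_2$. □

**Lemma 3.4.** Let $\tau_0<\dots<\tau_r\le N-m$ be jumps with $\tau_i-\tau_{i-1}>2m$. Suppose that
$$b_i:=b(\tau_i)\le K^2\sigma,\qquad s_i:=\sigma+S(\tau_{i-1},\tau_i-1)\le2K^2\sigma.$$
Then $\prod_{i=1}^rb_i/(\omega s_i)\le N^7$.

*Proof.* Put $s_{r+1}=2+S(0,N)$, $\delta_0=1$ and $\delta_{i+1}=\delta_ib_i/(\omega s_{i+1})$. Write $\Phi_B(u)=2\Psi_B(u/2)$. On $\mathbb R^{r+1}$, take
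$$f(X)=\Phi_{[0,1]}(-X_1)+\sum_{i=1}^r\Phi_{\delta_iD}(X_i-\xi_i,-X_{i+1})+\Phi_{[0,\delta_{r+1}]}(X_{r+1}),$$
where the numbers $\xi_i\ge\sigma\delta_i$ will be chosen below. Each coordinate occurs in two terms, so the gradient is $1$-Lipschitz. Number the terms from $0$ to $r+1$. Term $i$ can only decrease $X_i$ and increase $X_{i+1}$, and its partial derivatives have size at most $\delta_i$.

Start from
$$X_1(0)=-2-S(0,\tau_0-1),\qquad X_{i+1}(0)=-\theta\sigma\delta_i\quad(1\le i\le r).$$
By Lemma 3.3(a), the terms after term $i$ stay idle until $X_{i+1}$ becomes positive. Also, replacing $X_1(0)$ by $0$ gives a point where $f=0$. This minimizer is at distance at most $s_{r+1}$.

We choose $\xi_1,\dots,\xi_i$ successively so that the following statements hold. They are to hold for all choices of the later $\xi$'s, and also when the sum is cut off after any later term.

- **(A$_i$)** $X_{i+1}(k)\le0$ for $k<\tau_i$.
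- **(B$_i$)** $X_{i+1}(k)\ge\delta_{i+1}(s_{i+1}-S(\tau_i,k))$ for $k\ge\tau_i+m$.
- **(C$_i$)** If $X_{i+1}\ge0$ on $[\tau_i+m,k]$, then term $i$ is idle on that interval.

For $i=0$, term $0$ has derivative $-1$ before time $\tau_0$, and $X_1(\tau_0-1)=-2$. The statements follow because $b_0-2\ge b_0/\omega$.

Now let $i\ge1$ and $\delta=\delta_i$. Write $u=(X_i-\xi_i,-X_{i+1})$, and let $v$ be the projection of $u/2$ onto $\delta D$. In steps (i) and (ii) we delete the terms after term $i$, and consider times $k\in[k_0,\tau_i-1]$, where $k_0=\tau_{i-1}+m$.

*(i) Choice of $\xi_i$.* By (B$_{i-1}$) and (C$_{i-1}$), $X_i\ge\sigma\delta$ at these times, and term $i-1$ is idle. Thus $X_i(\tau_i-1)$ is a bounded continuous function of $\xi_i\in[\sigma\delta,\infty)$, with values at least $\sigma\delta$. Let $\xi_i$ be a fixed point. Then $u_1(\tau_i-1)=0$.

Let $\hat u(k)$ be $u(k)$ plus the contributions that the gradients $g_j$, $j<k_0$, will still make after time $k$. By (3.3), their coefficients total at most $\varepsilon$. Also $\delta_{i-1}\le2\delta/\theta$. Hence
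$$\|\hat u(k)-u(k)\|_\infty\le\Delta:=2\delta\varepsilon/\theta,\qquad\hat u(k+1)=\hat u(k)-\sum_{j=k_0}^ka_{kj}v(j).\tag{3.4}$$
At time $\tau_i-1$ we have $\hat u=u$. So $\hat u_1$ is nonincreasing and ends at $0$. By (3.3) again, $\hat u_2(k_0)\ge\theta\sigma\delta-\delta\varepsilon\ge\theta\sigma\delta/2$.

*(ii) The second component stays positive.* Put $z=\theta^{9/\eta}\sigma\delta$. For large $N$ we have
$$6\delta\le\Delta\le\eta\theta z/40.$$
We claim that $\hat u_2(k)\ge z$ throughout. Put $\varrho_k=\hat u_2(k)/\hat u_1(k)$ and $\gamma=1-\eta/4$. We argue by induction up to the first time $k_1$ at which $2\hat u_1<\theta\hat u_2$.

If $k<k_1$ and $\hat u_2(k)\ge z$, then $\hat u_1(k)\ge\theta z/2$. By (3.4), $u_1>0$, $u_2\ge6\delta$ and $u_2/u_1\le(1+\eta/8)\varrho_k$. Lemma 3.3(b) now gives
$$v_2(k)\le\gamma\varrho_kv_1(k),\qquad\text{and}\qquad v_2(k)=0\ \text{ if }\varrho_k<\eta/3.$$
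Suppose that $\varrho$ has been nondecreasing up to time $k$. Then every $v(j)$ in (3.4) satisfies $v_2(j)\le\gamma\varrho_kv_1(j)$. With $t=\hat u_1(k+1)/\hat u_1(k)\in[0,1]$, this gives
$$\frac{\hat u_2(k+1)}{\hat u_2(k)}\ge1-\gamma+\gamma t\ge\max\{t^\gamma,\eta/4\}.$$
Thus $\varrho$ and $\hat u_2\varrho^{\gamma/(1-\gamma)}$ remain nondecreasing, and $\hat u_2$ is constant until $\varrho$ reaches $\eta/3$. Since $\varrho\le2/\theta$ before $k_1$, we obtain, for $k\le k_1$,
$$\hat u_2(k)\ge\frac{\theta\sigma\delta}{2}\Big(\frac{\eta\theta}{6}\Big)^{4/\eta}\frac\eta4\ge2z.$$
This closes the induction. It also shows that $k_1$ exists, because $\hat u_1$ ends at $0$.

We have $v_2\le v_1/\theta$ on $D$. So after time $k_1$, $\hat u_2$ decreases by at most $\hat u_1(k_1)/\theta<\hat u_2(k_1)/2$. The claim follows.

*(iii) The jump.* The coordinate $X_{i+1}$ is nondecreasing, and $X_{i+1}(\tau_i-1)\le-z$. This proves (A$_i$). Restoring the later terms therefore changes no gradient before time $\tau_i$.

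For $\tau_i-m\le k<\tau_i$, (3.3) gives $0\le\hat u_1(k)\le\delta\varepsilon$. Hence $|u_1(k)|\le2\Delta$ and $u_2(k)\ge z/2$. By Lemma 3.3(c),
$$v_1(k)\le\theta\delta,\qquad v_2(k)\ge(1-2\eta)\delta.$$
Consequently, for $k\ge\tau_i+m$,
$$X_{i+1}(k)\ge-\theta\sigma\delta+(1-2\eta)\delta b_i-\delta_{i+1}S(\tau_i,k).$$
Since $\theta\sigma\le\eta b_i$, this proves (B$_i$).

For (C$_i$), let $X_{i+1}\ge0$ on $[\tau_i+m,k]$, and use induction on $t\in[\tau_i,k]$. Suppose that term $i-1$ is idle on $[k_0,t-1]$ and term $i$ is idle on $[\tau_i+m,t-1]$. Then
$$\xi_i\ge X_i(t)\ge\xi_i-\theta\delta b_i-\delta\varepsilon\ge\delta(\sigma/2-\varepsilon)\ge0.$$
By (C$_{i-1}$), term $i-1$ is idle at time $t$. If $t\ge\tau_i+m$, then both components of $u(t)$ are nonpositive, so term $i$ is idle too. This completes the construction.

Finally, (B$_r$) gives $X_{r+1}(N)\ge2\delta_{r+1}$, so $f(X(N))\ge\delta_{r+1}^2$. Since $E\le1$, we have $\delta_{r+1}\le s_{r+1}$. As $b_0\ge\omega$, the product in the lemma is at most $s_{r+1}^2$. By Lemma 3.2(a), this is at most $N^7$. □

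The silver exponent enters through the next lemma. Related scalar recursions appear in [8, 9, 13].

**Lemma 3.5.** Consider a list $w_0,b_1,w_1,\dots,b_r,w_r$ with $w_i>0$ and $b_i\ge0$. For $T\subset\{1,\dots,r\}$, deleting the entries $b_i$ with $i\in T$ splits the list into pieces. Let $W(T)$ be the product of the sums of these pieces, multiplied by $\prod_{i\in T}(\omega/b_i)$, where $\omega/0=\infty$. Then $W=\min_TW(T)$ satisfies
$$W^q\le\sum_{i=0}^rw_i^q.$$

*Proof.* The case $r=0$ is trivial.

**Case (i)** Let $r=1$. By scaling, take $w_0=x^P$ and $w_1=(1-x)^P$, where $P=1/q$ and $0<x\le\frac12$. The function
$$(1+\omega x^P)(1+\omega(1-x)^P)$$
equals $1+\omega$ at $x=0$ and at $x=\frac12$. Its derivative has the sign of $h(1-x)-h(x)$, where $h(x)=\omega x+x^{1-P}$. This difference is concave on $(0,\frac12]$ and vanishes at $\frac12$. So the function first decreases and then possibly increases, and it never exceeds $1+\omega$.

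Hence $w_0+w_1+\omega w_0w_1\le1$. If $b_1\le\omega w_0w_1$, then $W(\emptyset)\le1$. Otherwise $W(\{1\})\le1$.

**Case (ii)** Let $r\ge2$, and assume the result for shorter lists. The function $W$ is continuous in $(b_i)$. By the induction hypothesis, each $b_iW$ is bounded in terms of the $w$'s. So we may assume that $(b_i)$ maximizes $W$.

At this point some nonempty proper subset $T$ attains the minimum. Suppose not. If only $\emptyset$ attains it, then increasing $b_1$ slightly increases $W$. Otherwise the full set attains it, so all $b_i$ are positive. Take two entries $b_i\ge b_j$, and replace them by $b_i+t+t^3$ and $b_j-t$ for small $t>0$. Their sum increases and their product decreases, so $W$ again increases.

For this $T$, the sum of each piece equals the value $W$ of that piece, since otherwise $T$ could be improved. Apply the induction hypothesis to each piece. Then apply it to the shorter list formed by the sums of the pieces and the entries $b_i$, $i\in T$. This gives the result. □

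**Lemma 3.6.** Let $I=[A,B]\subset[0,N]$ be a $K^2\sigma$-block with no double index. Then
$$n_{K\sigma}(I)\le CK^{-q}n_\sigma(I)+C\log N.$$

*Proof.* Write $\nu=n_\sigma(I)$. Let $\mathcal J$ be a maximal family of jumps in $(A,B]$ at mutual distances at least $m$. These distances in fact exceed $2m$. Indeed, $m\le\tau'-\tau\le2m$ would give $b(\tau')\le S(\tau,\tau+3m)\le\varepsilon$. Define $S'$ like $S$, but omit the coefficients that belong to members of $\mathcal J$.

We first show that
$$S'(k,k')\le2\sigma\qquad\text{if }[k,k']\subset I,\ k'-k\le2m.\tag{3.5}$$
We may assume that $S(k,k')>2\sigma$. Since $k$ is not double, the least $\tau$ with $S(k-3m,\tau)>\varepsilon$ lies in $(k,k']$. Since $\tau$ is not double, $S(\tau,\tau+5m)\le\varepsilon$. Moreover $b(\tau)\ge S(k,k')-2\varepsilon>\sigma$, so $\tau$ is a jump. By maximality, some $\tau^*\in\mathcal J$ has $|\tau^*-\tau|<m$. Then $[k,k']\subset[\tau^*-3m,\tau^*+3m]$, and (3.3) gives $S'(k,k')\le2\varepsilon$. This proves (3.5).

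Partition $I$ into $\nu$ $\sigma$-blocks. Each coefficient counted in $S'(A,B)$ is counted either in one block, or in $[k-m,k+m]\cap I$ for the left end $k$ of some block. Hence
$$S'(A,B)\le3\sigma\nu.\tag{3.6}$$

Discard the first and last members of $\mathcal J$, and call the others $\tau_0<\dots<\tau_r$. Each satisfies $[\tau_i-m,\tau_i+m]\subset I$, so $b(\tau_i)\le K^2\sigma$. None of these disjoint intervals fits inside a $\sigma$-block, so there are at most $\nu$ of them. Put $w_i=\sigma+S(\tau_i,\tau_{i+1}-1)$. By (3.6), $\sum w_i\le4\sigma\nu$. Since $w_i\ge\sigma$, this gives $\sum w_i^q\le4\sigma^q\nu$.

Let $y>0$, and suppose that $t+1\ge2$ of these jumps have $b(\tau_i)\ge y\sigma$. Between each two consecutive ones, apply Lemma 3.5 to the list of the $w_i$ and the intermediate $b(\tau_i)$. This gives numbers $W_1,\dots,W_t$ with $\sum W_h^q\le4\sigma^q\nu$.

Apply Lemma 3.4 to the $t+1$ jumps together with the minimizing subsets. Each $s_i$ there is at most the sum of the corresponding piece. Therefore
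$$N^7\ge\prod_{h=1}^t\frac{y\sigma}{\omega W_h}\ge\Big(\frac y\omega\Big(\frac t{4\nu}\Big)^{1/q}\Big)^t.$$
It follows that at most $C\nu y^{-q}+C\log N$ members of $\mathcal J$ have $b(\tau)\ge y\sigma$. Integration over $0<y\le K$ gives
$$\sum_{\tau\in\mathcal J}\min\{b(\tau),K\sigma\}\le C\sigma(\nu K^{1-q}+K\log N).\tag{3.7}$$

Finally, take the points $k_i$ of (F1) for the parameter $K\sigma$. A jump $\tau$ contributes to $S(k_i,k_{i+1})$ only if $k_i<\tau\le k_{i+1}$. Hence
$$K\sigma\big(n_{K\sigma}(I)-1\big)\le S'(A,B)+\sum_{\tau\in\mathcal J}\min\{b(\tau),K\sigma\}.$$
Now use (3.6) and (3.7). □

**Theorem 3.1.** There is an absolute constant $C$ such that, for $N\ge2$ and $1\le m\le N$, every method (1.4) with predetermined nonnegative coefficients satisfies
$$E\ge e^{-C(\log N)^{2/3}}\,m^{p-2}N^{-p}.$$

*Proof.* The case $E>1$ is trivial, and bounded $N$ is covered by (3.2) with $\sigma=0$. So Lemmas 3.2–3.6 apply.

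Partition $[0,N]$ into $n_{K^2\sigma}$ blocks with parameter $K^2\sigma$, and remove the $M$ intervals of Lemma 3.2(c). At most $n_{K^2\sigma}+M$ intervals remain. Apply Lemma 3.6 to these and Lemma 3.2(d) to the removed ones. By (F2),
$$n_{K\sigma}\le CK^{-q}n_\sigma+C(n_{K^2\sigma}+M)\log N.$$
Lemma 3.2(b) gives $n_{K^2\sigma}\le Cn_\sigma/K+C\log N$. Since $K^{1-q}\ge\log N$ for large $N$, we obtain
$$n_{K\sigma}\le CK^{-q}n_\sigma+C\Big(1+\frac{\Gamma mN}{\sigma}\Big)\log^2N\qquad(\Gamma m^2\le\sigma\le N^3).\tag{3.8}$$

Put $\sigma_j=K^j\Gamma m^2$, and let $J\ge0$ be the least integer with $K^{qJ}\ge N/m$. Then $J=O((\log N)^{2/3})$, and $\sigma_j\le N^3$ for $j\le J$. Put $y_j=n_{\sigma_j}K^{qj}m/N$.

Lemma 3.2(b) gives $n_{m^2}\le CN/m+C\log N$, so $y_0\le C\log N$. By (3.8), $y_{j+1}\le Cy_j+CK\log^2N$ for $j<J$. Thus $y_j\le e^{C(\log N)^{2/3}}$ for all $j\le J$.

Now $n_\sigma$ is nonincreasing in $\sigma$, and $K\Gamma N^{C\eta}\le e^{C'(\log N)^{2/3}}$. Therefore
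$$n_\sigma\le e^{C(\log N)^{2/3}}\Big(1+\frac Nm\Big(\frac{m^2}{\sigma}\Big)^{1/p}\Big)\qquad\text{for all }\sigma\ge m^2.\tag{3.9}$$
Take $\sigma=m^2(N/m)^p$ and apply (3.2). □

## 4. Applications

Long steps are necessary for the rate (1.5) when $N/m$ is large. If all $a_{kj}\le B$, then $S(0,N)\le BmN$, and (3.2) gives $E\ge1/(64(BmN+1))$.

The SR algorithm also applies to strongly convex problems.

**Corollary 4.1.** Let $f$ satisfy (H2) and be $\mu$-strongly convex. Let $\kappa=L/\mu$ and $m\le\sqrt\kappa$. Repeated runs of the SR algorithm, with $J$ chosen from $\kappa$, reduce $\|x-x^*\|^2$ by a factor $\epsilon\le\frac12$ in
$$O\big(m(\kappa/m^2)^{1/p}\log(1/\epsilon)\big)$$
steps.

*Proof.* Take the least $J\ge0$ with $\rho^J\Theta\ge\kappa$. With $L=1$ we have $\bar f(x')-f(x^*)\ge\|\bar x'-x^*\|^2/(2\kappa)$. So (2.3) shows that each run of $2^Jm$ steps at least halves $\|x-x^*\|^2$. □

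For $\kappa\gg m^2$, this is smaller than the lower bound of [15] for exact subspace minimization with window $m$, by a factor of order $(\kappa/m^2)^{1-1/p}$.

Next suppose that the number of steps is not known in advance. Zhang, Lee, Du and Chen [17] gave one sequence of positive step sizes with error $O(N^{-2p/(1+p)})$ at every $N$. For $m=1$ this exponent is optimal [13]. It remains optimal for every fixed memory.

**Corollary 4.2.** Fix $m$ and an infinite method (1.4) with predetermined nonnegative coefficients. Let $E_N$ be its worst-case error after $N$ steps. If $E_N=O(N^{-a})$, then $a\le2p/(1+p)=1.119\ldots$.

*Proof.* Assume that $a>1$. Put $S=S(0,N)$ and $h_k=\sum_ja_{kj}$. By (3.2), $S=\Omega(N^a)$, so $(h_k)$ is unbounded. Let $N\to\infty$ along indices for which $h:=h_{N-1}=\max_{k<N}h_k$.

Take $f(x)=x^2/2$ for $x\le1$ and $f(x)=x-\frac12$ for $x\ge1$. Start at $x_0=1+S(0,N-1)$. Then $x_N=1-h$, so $h=O(SN^{-a/2})$.

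At most $m$ rows of coefficients cross each boundary between $h$-blocks. By (3.9),
$$S\le(m+1)h\,n_h\le N^{o(1)}\big(h+Nh^{1-1/p}\big).$$
The first term is $o(S)$. Hence $S^{1/p}\le N^{1-a(1-1/p)/2+o(1)}$. Together with $S=\Omega(N^a)$, this gives the claim. □

## 5. Conclusions

We have determined, up to a factor $N^{o(1)}$, the optimal worst-case error on smooth convex functions of methods whose steps are predetermined nonnegative combinations of the last $m$ negative gradients. It is $m^{p-2}N^{-p}$ for every $1\le m\le N$. In this class, the exponent is governed by the memory and the lengths of the restart steps, and the negative gradient suffices as a restart direction.

The proof of the lower bound uses both the signs of the coefficients and the fact that they are fixed in advance. We have not determined the optimal rate without these restrictions, or whether the factor $N^{o(1)}$ can be removed.
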